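# Half a time derivative from the energy certificate for parabolic obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posteriori certificates for parabolic obstacle problems bound the spatial gradient of the error, but they see its time derivative only in combination with the multiplier error. We determine how much time regularity such a certificate controls. For every feasible state–flux–multiplier triple, it bounds the half-order time derivative of the error in weak $L^2$ of the space–time cylinder. It also bounds the quadratic variation of the error as a path in $L^2(\Omega)$. The coefficients may be measurable, and nothing is assumed about the free boundary. For the heat operator the constants are absolute. The order $1/2$ cannot be raised, weak $L^2$ is the smallest possible rearrangement-invariant space, and the bound fails in every space $L^p(0,T;L^2(\Omega))$. As a consequence, the solution maps of unilateral and bilateral problems are Lipschitz from energy data into $H^s(0,T;L^2(\Omega))$ for all $s<1/2$. This is the whole range left open by a counterexample of Christof.

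## 1. Introduction

For the heat equation, the residual of an approximation controls the error $e$ in $L^2(0,T;H^1_0)$ and $\partial_te$ in $L^2(0,T;H^{-1})$. It therefore controls $e$ in $H^{1/2}(0,T;L^2)$. An obstacle breaks this argument, because the equation for $e$ then contains the unknown multiplier error.

Damircheli [1] recently derived a computable certificate $\eta$ for projected neural state–flux–multiplier triples. He notes that the underlying norm, taken from [2], does not separate the time derivative from the multiplier. This raises the question of how strongly a certified approximation can oscillate in time: *how many time derivatives of the error does $\eta$ control, and in which norm?* Our answer follows the chain

$$
\begin{gathered}
\text{feasible triple}\Longrightarrow\text{bound for }\partial_te\text{ on test functions }|\phi|\le|e|\\
\Longrightarrow\text{half a time derivative}\Longrightarrow\text{stability of exact solutions}.
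\end{gathered}
$$

**Main result.** Let $u$ be the exact solution and $v$ the state of a feasible triple with certificate $\eta$. Theorems 4.2 and 3.4 give

$$
\|\partial_t^{1/2}(u-v)\|_{L^{2,\infty}(Q)}\le C_0\gamma\,\eta,
\qquad
\operatorname{Var}_2(u-v)\le6\gamma\,\eta .
$$

Here $C_0$ is absolute, and $\operatorname{Var}_2$ is the $2$-variation in $L^2(\Omega)$ over all partitions of $[0,T]$. The factor $\gamma$ is explicit in the coefficients and equals $2$ for the heat operator. No further residual has to be evaluated.

**Sharpness.** A rearrangement-invariant space can replace $L^{2,\infty}(Q)$ only if it contains $L^{2,\infty}(Q)$ (Proposition 6.1). No order above $1/2$ is controlled, even in $L^1(Q)$. Space and time must also be measured jointly: along a suitable sequence of triples, $\|\partial_t^{1/2}e(t)\|_{L^2(\Omega)}/\eta$ diverges at every time $t>0$ (Proposition 6.2).

**Exact solutions.** The same estimates hold for the difference of two solutions with forcing terms in $L^2(0,T;H^{-1})$. They strengthen known directional differentiability results and give the endpoint regularity $\partial_t^{1/2}\partial_tu\in L^{2,\infty}(Q)$.

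**Relation to prior work.** The certificate of [1] extends the majorant of Apushkinskaya and Repin [3]. Estimators for time-stepping schemes appear in [4, 5]. These works bound energy norms, in some cases together with a combination of time derivative and multiplier. The nonnegative contact term that we retain in the energy inequality occurs in the error identities of [6, 7].

The closest result is negative. Christof [8] showed that the solution map is in general neither Lipschitz nor directionally differentiable into $H^s(0,T;L^2)$ for $s\ge1/2$. Proposition 6.1 uses his mechanism, a jump in the limit of difference quotients. Blomeyer and Christof [9] identify the missing control of time derivatives of difference quotients as the main difficulty of the sensitivity theory. Their $L^1$-type multiplier estimates do not cover perturbations in $L^2(0,T;H^{-1})$, which a flux residual produces. Savaré [10] studied the time regularity of individual solutions of abstract evolution inequalities. We know of no earlier bound of positive order in time for the error that is linear in an energy certificate.

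The proof uses several classical ideas. Testing with truncations is standard for equations with measure data [11]. Smoothing at a level-dependent scale appears in Ledoux's proof of improved Sobolev inequalities [12]. We also use the argument that puts the balayage of a Carleson measure in BMO [13], and the Fefferman–Stein inequality [14]. Without the space variable, Theorem 4.2 is a weak-type counterpart at $p=1$ of Mironescu's theorem [15] that $|w|^{1/2}\in W^{1/2,2p}$ for $w\in W^{1,p}$, $p>1$.

**Outline.** Section 2 fixes the setting. Sections 3 and 4 prove the two estimates. Section 5 treats exact solutions, Section 6 treats sharpness, and Section 7 concludes.

## 2. The parabolic obstacle problem and feasible approximations

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with Friedrichs constant $c_F$, and let $Q=(0,T)\times\Omega$. Put

$$
V=L^2(0,T;H^1_0(\Omega)),\qquad W=\{z\in V:\partial_tz\in V^*\}\subset C([0,T];L^2(\Omega)).
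$$

Unlabelled norms and inner products are those of $L^2$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. Gradients and divergences are spatial, and $\|z\|_V=\|\nabla z\|$. The operator is $Lz=-\operatorname{div}(A\nabla z)+b\cdot\nabla z+cz$.

**Assumption 2.1 (coefficients).** The functions $A=A^\top$, $b$, $\operatorname{div}b$ and $c$ are bounded and measurable on $Q$, with $A\ge\alpha I$ for some $\alpha>0$ and $c-\frac12\operatorname{div}b\ge0$.

With $C_L:=\|A\|_\infty+c_F\|b\|_\infty+c_F^2\|c\|_\infty$, it follows that

$$
\langle Lz,z\rangle\ge\|A^{1/2}\nabla z\|^2\ge\alpha\|z\|_V^2,\qquad\|Lz\|_{V^*}\le C_L\|z\|_V. \tag{2.1}
$$

We set $\gamma:=\max\{1,\ \alpha^{-1/2},\ \|A\|_\infty^{1/2}+C_L\alpha^{-1/2}\}$.

**Assumption 2.2 (data and solution).** Let $f,g\in L^2(Q)$, $u_0\in L^2(\Omega)$ and $K=\{z\in V:z\ge g\}$. The function $u\in W\cap K$ satisfies $u(0)=u_0$ and

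$$
\langle\lambda,z-u\rangle\ge0\quad\forall z\in K,\qquad\lambda:=\partial_tu+Lu-f. \tag{2.2}
$$

Such a solution exists under the hypotheses of [1, Section 2]. We use only (2.2).

**Definition 2.3 (feasible triple).** A triple $(v,\tau,\mu)$ is *feasible* if $v\in W\cap K$, $\tau\in L^2(Q)^d$, $0\le\mu\in L^2(Q)$ and

$$
R:=f-\partial_tv-\operatorname{div}\tau-b\cdot\nabla v-cv+\mu\in L^2(Q).
$$

With $S:=A^{-1/2}\tau+A^{1/2}\nabla v$ and $\rho_c^2:=(\mu,v-g)$, its *certificate* $\eta$ is given by

$$
\eta^2:=\bigl(\|S\|+c_F\alpha^{-1/2}\|R\|\bigr)^2+\|u_0-v(0)\|^2+2\rho_c^2 . \tag{2.3}
$$

The projected neural triples of [1] are feasible, and (2.3) is the energy bound of [1, Corollary 3.4].

We measure time regularity by the Riemann–Liouville derivative and by the $p$-variation:

$$
\partial_t^{1/2}z:=\partial_t\int_0^t\frac{z(s)}{\sqrt{\pi(t-s)}}\,ds,
\qquad
\operatorname{Var}_p(z)^p:=\sup_{0=t_0<\dots<t_m=T}\sum_{i=1}^m\|z(t_i)-z(t_{i-1})\|^p .
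$$

The derivative is taken in the sense of distributions. Weak $L^2$ carries the norm

$$
\|X\|_{L^{2,\infty}}:=\sup_{0<|E|<\infty}|E|^{-1/2}\int_E|X|\ \le\ 2\sup_{\ell>0}\ \ell\,|\{|X|>\ell\}|^{1/2}. \tag{2.4}
$$

This norm is lower semicontinuous under weak $L^p$ convergence. Moreover, $L^{2,\infty}(Q)\subset L^p(Q)$ for $p<2$.

## 3. A certificate for the quadratic variation

### 3.1. Test functions dominated by the error

Although the certificate does not bound $\partial_te$ in $V^*$, it bounds $\partial_te$ on a class of test functions that depends on $e$.

**Definition 3.1 (controlled function).** A function $e\in W$ is *$N$-controlled* if $\|e\|_V\le N$ and, for all $\phi\in V$ and $q>0$,

$$
|\phi|\le q|e|\ \text{ a.e.}\quad\Longrightarrow\quad|\langle\partial_te,\phi\rangle|\le N\|\phi\|_V+qN^2 . \tag{3.1}
$$

By scaling, it suffices to check $q=1$. Below, "between" is meant pointwise a.e.

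**Lemma 3.2 (control of the error).** *Let $e\in W$ satisfy $\partial_te+Le=r+\nu$ with $r,\nu\in V^*$. Suppose that*

- *$|\langle r,\phi\rangle|\le a\|A^{1/2}\nabla\phi\|$ for all $\phi\in V$;*
- *$\langle\nu,z\rangle\le\rho^2$ for all $z\in V$ between $0$ and $e$.*

*Put $\eta^2=a^2+\|e(0)\|^2+2\rho^2$. Then $e$ is $\gamma\eta$-controlled and $\|e(T)\|\le\eta$. This applies to $e=u-v$ for every feasible triple, with $\eta$ as in (2.3).*

*Proof.* Test the equation with $e$. By (2.1) and Young's inequality,

$$
\|e(T)\|^2+\|A^{1/2}\nabla e\|^2+2\bigl(\rho^2-\langle\nu,e\rangle\bigr)\le\eta^2 . \tag{3.2}
$$

All three terms are nonnegative. Hence $\|e(T)\|\le\eta$, $\|e\|_V\le\alpha^{-1/2}\eta$ and $\|r-Le\|_{V^*}\le\gamma\eta$.

If $|\phi|\le|e|$, both functions $\frac12(e\pm\phi)$ lie between $0$ and $e$. Therefore, by (3.2),

$$
|\langle\nu,\phi\rangle|\le2\rho^2-\langle\nu,e\rangle\le\rho^2+\tfrac12\eta^2\le\eta^2 .
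$$

Since $\partial_te=(r-Le)+\nu$, this proves (3.1) with $N=\gamma\eta$.

For a feasible triple, $e=u-v$ solves the equation with $r=R+\operatorname{div}(A^{1/2}S)$ and $\nu=\lambda-\mu$. The first hypothesis holds with $a=\|S\|+c_F\alpha^{-1/2}\|R\|$. If $z$ lies between $0$ and $e$, then $u-z$ and $v+z$ lie between $u$ and $v$, so both belong to $K$. Thus $\langle\lambda,z\rangle\le0$ by (2.2), and $-(\mu,z)\le(\mu,v-g)=\rho_c^2$. ∎

We use $V$, $W$ and Definition 3.1 also with $\mathbb R$ in place of $(0,T)$.

**Lemma 3.3 (chain rules).** *Let $e\in W$.*

*(i) Let $\theta:\mathbb R^2\to\mathbb R$ be Lipschitz with $\theta(0,0)=0$, and put $\Phi(y,w)=\int_w^y\theta(y',w)\,dy'$. For $w\in H^1_0(\Omega)$ and $s<t$,*

$$
\int_\Omega\bigl(\Phi(e(t),w)-\Phi(e(s),w)\bigr)dx=\int_s^t\langle\partial_te,\theta(e,w)\rangle\,dt' .
$$

*(ii) Let the time interval be $\mathbb R$, let $\beta\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $\varphi\in H^1(\mathbb R;H^1_0(\Omega))$ be bounded. Then $-(\beta(e),\partial_t\varphi)=\langle\partial_te,\beta'(e)\varphi\rangle$.*

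*Proof.* Both identities follow from the ordinary chain rule if $e$ is $H^1$ in time with values in $H^1_0(\Omega)$. Such functions are dense in $W$, and the left-hand sides are continuous on $W$. Along an approximating sequence, the test functions $\theta(e,w)$ and $\beta'(e)\varphi$ converge in $L^2$ and stay bounded in $V$. They therefore converge weakly in $V$, while the time derivatives converge strongly in $V^*$. ∎

### 3.2. The variation estimate

To estimate an increment one would like to test with $e(t)-e(s)$. This function is not dominated by $|e(t)|$, so we clip it.

**Theorem 3.4 (quadratic variation).** *Every $N$-controlled $e\in W$ satisfies $\operatorname{Var}_2(e)\le6N$. In particular, under Assumptions 2.1 and 2.2, every feasible triple satisfies*

$$
\operatorname{Var}_2(u-v)\le6\gamma\eta .
$$

*Proof.* *Step 1 (clipped difference).* Let $\theta(y,w)$ be the projection of $y-w$ onto $[-|y|,|y|]$, and let $\Phi$ be as in Lemma 3.3. We claim that

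$$
\Phi(y,w)\ge\tfrac16(y-w)^2 . \tag{3.3}
$$

Since $\Phi(-y,-w)=\Phi(y,w)$, we may assume $w\ge0$. For $y\ge w/2$ we have $\theta=y-w$ and $\Phi=\frac12(y-w)^2$. For $y<w/2$ we have $\theta=-|y|$ and $\Phi=\frac14w^2-\frac12y|y|$. In that case $12\Phi-2(y-w)^2$ equals $w^2+4y(w-2y)$ if $y\ge0$, and $(w+2y)^2$ if $y<0$. Both expressions are nonnegative.

*Step 2 (test function).* Fix a partition with intervals $I_i=(t_{i-1},t_i)$. Choose $s_i\in I_i$ such that $w_i:=e(s_i)\in H_0^1(\Omega)$ and $|I_i|\,\|\nabla w_i\|^2\le\int_{I_i}\|\nabla e\|^2dt$. Define

$$
\phi(t):=\operatorname{sgn}(t-s_i)\,\theta(e(t),w_i),\qquad t\in I_i .
$$

Then $|\phi|\le|e|$. On $I_i$ we have $|\nabla\phi|\le|\nabla e|+|\nabla w_i|$, so $\|\phi\|_V\le2N$.

*Step 3 (assembly).* By Lemma 3.3(i), $\Phi(w,w)=0$ and (3.3),

$$
\langle\partial_te,\phi\rangle=\sum_i\int_\Omega\bigl(\Phi(e(t_i),w_i)+\Phi(e(t_{i-1}),w_i)\bigr)dx\ge\frac1{12}\sum_i\|e(t_i)-e(t_{i-1})\|^2 .
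$$

The left-hand side is at most $3N^2$ by (3.1). The statement for feasible triples follows from Lemma 3.2. ∎

**Corollary 3.5 (Nikolskii and Sobolev forms).** *For $e=u-v$, $0<h<T$ and $0<s<1/2$,*

$$
\int_0^{T-h}\|e(t+h)-e(t)\|^2dt\le36\gamma^2\eta^2h,
\qquad
\int_0^T\!\!\int_0^T\frac{\|e(t)-e(t')\|^2}{|t-t'|^{1+2s}}\,dt\,dt'\le\frac{72\,T^{1-2s}}{1-2s}\gamma^2\eta^2 .
$$

*Proof.* The first integral equals $\int_0^h\sum_j\|e(t+(j+1)h)-e(t+jh)\|^2dt$, where the sum runs over the $j\ge0$ with $t+(j+1)h\le T$. Each such sum is at most $\operatorname{Var}_2(e)^2$. For the second bound, multiply the first by $2h^{-1-2s}$ and integrate in $h$. ∎

## 4. A certificate for the half-order time derivative

A variation bound alone does not produce a half derivative, since it allows every $C^{1/2}$ path. We therefore return to (3.1).

In this section $C$ denotes absolute constants. On $\mathbb R\times\Omega$, let $D$ be the Fourier multiplier in time with symbol $\sqrt{i\xi}$, where $\partial_t$ has symbol $i\xi$ and square roots are principal. It agrees with $\partial_t^{1/2}$ on functions vanishing for $t<0$. Its adjoint $D^*$ has symbol $\sqrt{-i\xi}$.

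### 4.1. Splitting the adjoint

**Lemma 4.1 (splitting).** *For every $G\in C_c^\infty(\mathbb R\times\Omega)$ there are a bounded $\varphi\in H^1(\mathbb R;H^1_0(\Omega))$ and $\zeta\in V$ such that $D^*G=-\partial_t\varphi-\Delta\zeta$ and*

$$
\|\varphi\|_V\le\tfrac12\|G\|,\qquad\|\zeta\|_V\le2\|G\|,\qquad\|\varphi(\cdot+h)-\varphi\|_\infty\le3|h|^{1/2}\|G\|_\infty .
$$

*Proof.* Let $P_r$ be the Dirichlet heat semigroup of $\Omega$. Define

$$
J(s):=\frac1{2\sqrt\pi}\int_s^\infty P_r\,r^{-3/2}dr,\qquad\varphi(t):=\int_0^\infty J(s)G(t+s)\,ds .
$$

Since $P_r$ is a contraction on $L^\infty(\Omega)$, the operator norms on that space satisfy

$$
\|J(s)\|\le(\pi s)^{-1/2},\qquad\|J(s-h)-J(s)\|\le(\pi(s-h))^{-1/2}-(\pi s)^{-1/2}\quad(s>h>0).
$$

Thus $\varphi$ is bounded. Integrating the first bound over $(0,h)$ and the second over $(h,\infty)$ gives $\|\varphi(\cdot+h)-\varphi\|_\infty\le4\sqrt{h/\pi}\,\|G\|_\infty$.

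Now expand in Dirichlet eigenfunctions and take the Fourier transform in time. We use $\sqrt z=\frac1{2\sqrt\pi}\int_0^\infty(1-\mathrm e^{-rz})r^{-3/2}dr$ for $\operatorname{Re}z>0$. On the eigenspace with eigenvalue $\kappa$, the map $G\mapsto\varphi$ has symbol

$$
\frac1{2\sqrt\pi}\int_0^\infty\mathrm e^{-r\kappa}\,\frac{\mathrm e^{i\xi r}-1}{i\xi}\,r^{-3/2}dr=\frac{\sqrt\kappa-\sqrt{\kappa-i\xi}}{i\xi}=\frac1{\sqrt\kappa+\sqrt{\kappa-i\xi}} .
$$

Its modulus is at most $1/(2\sqrt\kappa)$, because $\operatorname{Re}\sqrt{\kappa-i\xi}\ge\sqrt\kappa$. This bounds $\|\varphi\|_V$, and the same argument for $\partial_tG$ gives $\partial_t\varphi\in V$.

The map $G\mapsto D^*G+\partial_t\varphi$ has symbol $\sqrt{-i\xi}+\sqrt\kappa-\sqrt{\kappa-i\xi}$. Since $|\sqrt{\kappa-i\xi}-\sqrt{-i\xi}|\le\sqrt\kappa$, its modulus is at most $2\sqrt\kappa$. Hence $\zeta:=(-\Delta)^{-1}(D^*G+\partial_t\varphi)$ has the stated properties. ∎

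### 4.2. The weak-type estimate

Let $M$ and $M_d$ be the Hardy–Littlewood and dyadic maximal operators. Let $z^\#(t)=\sup_{I\ni t}|I|^{-1}\int_I|z-z_I|$, where $z_I$ is the mean of $z$ over the interval $I$. All three act in time, for fixed $x$. We use the $L^2$ and weak $(1,1)$ bounds for $M$, and the Fefferman–Stein inequality [14], [16, Theorem 3.4.4]:

$$
|\{M_dz>2\ell,\ z^\#\le\varepsilon\ell\}|\le2\varepsilon\,|\{M_dz>\ell\}|\qquad(z\in L^2(\mathbb R),\ \ell,\varepsilon>0). \tag{4.1}
$$

After integration in $x$, these facts hold on $\mathbb R\times\Omega$ with the same constants.

**Theorem 4.2 (half a time derivative).** *Every $N$-controlled $e\in W$ satisfies*

$$
\|\partial_t^{1/2}e\|_{L^{2,\infty}(Q)}\le C\bigl(N+\|e(0)\|+\|e(T)\|\bigr).
$$

*In particular, there is an absolute constant $C_0$ such that, under Assumptions 2.1 and 2.2, every feasible triple satisfies*

$$
\|\partial_t^{1/2}(u-v)\|_{L^{2,\infty}(Q)}\le C_0\gamma\eta .
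$$

*Proof.* In Steps 1–4, $e$ is $N$-controlled on $\mathbb R\times\Omega$, and we prove

$$
\|De\|_{L^{2,\infty}(\mathbb R\times\Omega)}\le CN. \tag{4.2}
$$

*Step 1 (decomposition by amplitude).* Fix $0\le\omega\in C_c^\infty((\frac12,2))$ with $\sum_{n\in\mathbb Z}\omega(2^{-n}y)=1$ for $y>0$. Put $\beta_n(y)=y\,\omega(2^{-n}|y|)$. This function is supported in $2^{n-1}<|y|<2^{n+1}$, so

$$
\sum_n2^{-n}|\beta_n|\le2,\qquad\sum_n|\beta_n'|\le C,\qquad\sum_n2^n|\beta_n'(y)|\le C|y|,\qquad\sum_n2^n|\beta_n''|\le C. \tag{4.3}
$$

From now on, sums run over $|n|\le n_0$ with $n_0$ fixed. Put $e_n=\beta_n(e)$ and $X=D\sum_ne_n$.

The inequality $2|\xi|\le\kappa+\xi^2/\kappa$ gives $W\subset H^{1/2}(\mathbb R;L^2(\Omega))$. By the double-integral form of the $H^{1/2}$ seminorm, Lipschitz functions vanishing at $0$ act boundedly on this space. Thus $De_n\in L^2$ and $\|X\|\le C\|De\|$. We need only the finiteness of this bound.

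Fix an even $0\le\psi\in C_c^\infty((-1,1))$ with integral $1$. For a level $\ell>0$, set

$$
h_n=4^n/\ell^2,\qquad\psi_n=h_n^{-1}\psi(\cdot/h_n),\qquad Y=\sum_nD(\psi_n*e_n),\qquad Z=X-Y .
$$

Convolutions are in time. The functions $Y,Z\in L^2$ depend on $\ell$, but $X$ does not.

*Step 2 (the smoothed part).* The kernel $k=D\psi$ is smooth and vanishes for $t<-1$. For $t>1$ it equals $-\frac1{2\sqrt\pi}\int\psi(s)(t-s)^{-3/2}ds$. Hence $k_n=h_n^{-1}k(\cdot/h_n)$ satisfies $\|k_n\|_{L^1}\le C$ and $|k_n'(t)|\le Ct^{-2}$. By scaling and (4.3),

$$
Y=\sum_nk_n*a_n,\qquad a_n:=\ell\,2^{-n}e_n,\qquad\sum_n|a_n|\le2\ell .
$$

Fix $x$ and an interval $I$ with centre $t_0$. Let $y_0=\sum_n\int_{\mathbb R\setminus2I}k_n(t_0-s)a_n(s)\,ds$. Then

$$
\frac1{|I|}\int_I|Y-y_0|\,dt\le\frac C{|I|}\int_{2I}\sum_n|a_n|\,ds+C\int_{\mathbb R\setminus2I}\frac{|I|}{|s-t_0|^2}\sum_n|a_n|\,ds\le C\ell .
$$

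Therefore $Y^\#\le C\ell$.

*Step 3 (the remainder).* Let $G\in C_c^\infty(\mathbb R\times\Omega)$ with $|G|\le1$, and take $\varphi,\zeta$ from Lemma 4.1. The functions $\varphi_n=\varphi-\psi_n*\varphi$ and $\zeta_n=\zeta-\psi_n*\zeta$ satisfy

$$
|\varphi_n|\le3\sqrt{h_n}=3\cdot2^n/\ell,\qquad|\nabla\varphi_n|\le CM|\nabla\varphi|,\qquad|\nabla\zeta_n|\le CM|\nabla\zeta| .
$$

Put $\phi:=\sum_n\beta_n'(e)\varphi_n\in V$. Lemmas 4.1 and 3.3(ii) give

$$
(Z,G)=\sum_n\bigl[-(e_n,\partial_t\varphi_n)+(\nabla e_n,\nabla\zeta_n)\bigr]=\langle\partial_te,\phi\rangle+\Bigl(\nabla e,\sum_n\beta_n'(e)\nabla\zeta_n\Bigr).
$$

The last term is at most $CN\|G\|$ in modulus, by (4.3) and the $L^2$ bound for $M$. The choice of $h_n$ makes $\phi$ a dominated test function. Indeed, (4.3) gives

$$
|\phi|\le\frac C\ell|e|,\qquad|\nabla\phi|\le CM|\nabla\varphi|+\frac C\ell|\nabla e| .
$$

Applying (3.1), we obtain

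$$
|(Z,G)|\le CN\|G\|+CN^2/\ell .
$$

The set $E=\{|Z|>\ell\}$ has finite measure. Let $G\to\mathbf 1_E\operatorname{sgn}Z$ in $L^2$ with $|G|\le1$. Since $|E|\le\ell^{-1}\int_E|Z|$, Young's inequality yields

$$
\int_E|Z|\le CN^2/\ell . \tag{4.4}
$$

*Step 4 (all levels).* We have $X^\#\le Y^\#+2MZ\le C\ell+2M(Z\mathbf 1_E)$. By (4.4) and the weak $(1,1)$ bound, $|\{X^\#>(C+2)\ell\}|\le CN^2/\ell^2$. As $\ell$ was arbitrary,

$$
|\{X^\#>\ell\}|\le CN^2/\ell^2\qquad\text{for all }\ell>0 .
$$

The number $\Theta=\sup_\ell\ell^2|\{M_dX>\ell\}|$ is finite because $X\in L^2$. Inequality (4.1) with $\varepsilon=1/16$ gives

$$
4\ell^2|\{M_dX>2\ell\}|\le\tfrac12\Theta+4\ell^2|\{X^\#>\ell/16\}|\le\tfrac12\Theta+CN^2 .
$$

Thus $\Theta\le CN^2$. Since $|X|\le M_dX$, (2.4) gives $\|X\|_{L^{2,\infty}}\le CN$. As $n_0\to\infty$, $\sum_ne_n\to e$ in $L^2$ and $X$ stays bounded in $L^2$. Hence $X\rightharpoonup De$, which proves (4.2).

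*Step 5 (finite interval).* Let $e$ be $N$-controlled on $Q$, and let $\chi=\min\{1,t/\delta,(T-t)/\delta\}$. Extended by zero, $\chi e$ belongs to $W$ on $\mathbb R$, and

$$
\langle\partial_t(\chi e),\phi\rangle=\langle\partial_te,\chi\phi\rangle+(\chi'e,\phi).
$$

Therefore $\chi e$ is $N_\delta$-controlled, where

$$
N_\delta^2=N^2+\int_0^T\chi|\chi'|\,\|e(t)\|^2dt\ \longrightarrow\ N^2+\tfrac12\|e(0)\|^2+\tfrac12\|e(T)\|^2\qquad(\delta\to0).
$$

By (4.2), the functions $\partial_t^{1/2}(\chi e)$ are bounded in $L^{2,\infty}(Q)\subset L^{3/2}(Q)$. They converge to $\partial_t^{1/2}e$ in distributions, hence weakly in $L^{3/2}(Q)$. Lower semicontinuity gives the first assertion, and Lemma 3.2 gives the second. ∎

**Remark 4.3 (finite evaluation and the original output).** The certificate (2.3) is increasing in the four integrals that [1, Section 5] encloses from above. Those upper sums can be inserted directly into Theorems 3.4 and 4.2. The unprojected network differs from its projection by the penetration $w\in W$. Every $w\in W$ is $\max\{\|w\|_V,\|\partial_tw\|_{V^*}\}$-controlled, so both theorems also bound this correction.

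## 5. Stability and regularity of exact solutions

In the next two statements, $K\subset V$ may be any set that contains every function in $V$ lying between two of its elements. This includes unilateral, bilateral and interior thin obstacles, with arbitrary time dependence.

**Corollary 5.1 (Lipschitz stability).** *Let Assumption 2.1 hold, and let $u,\tilde u\in W\cap K$ solve (2.2) with forcing terms $f,\tilde f\in V^*$. Put*

$$
\eta^2=\|u(0)-\tilde u(0)\|^2+\alpha^{-1}\|f-\tilde f\|_{V^*}^2 .
$$

*Then $u-\tilde u$ satisfies the bounds of Theorem 3.4, Corollary 3.5 and Theorem 4.2. In particular, the solution map is Lipschitz on its domain in $L^2(\Omega)\times V^*$, with values in $H^s(0,T;L^2(\Omega))$, for every $s<1/2$.*

*Proof.* If $z\in V$ lies between $0$ and $u-\tilde u$, then $u-z$ and $\tilde u+z$ belong to $K$. Hence $\langle\lambda-\tilde\lambda,z\rangle\le0$. Apply Lemma 3.2 with $r=f-\tilde f$ and $\rho=0$. ∎

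**Corollary 5.2 (directional derivatives).** *Let $u^\varepsilon\in W\cap K$ solve (2.2) with forcing $f+\varepsilon f'$ and a fixed initial value. Suppose that $(u^\varepsilon-u^0)/\varepsilon$ converges in distributions as $\varepsilon\downarrow0$. Then it converges strongly in $H^s(0,T;L^2(\Omega))$ for every $s<1/2$, and its limit has a half derivative in $L^{2,\infty}(Q)$.*

*Proof.* Take $0\le s<s'<1/2$. By Corollary 5.1 and Lemma 3.2, the quotients are bounded in $V\cap H^{s'}(0,T;L^2(\Omega))\subset H^{s'}(Q)$. They converge in $L^2(Q)$ by Rellich's theorem, and in $H^s(0,T;L^2(\Omega))$ by interpolation. The last claim follows from lower semicontinuity. ∎

The convergence hypothesis is proved in the unilateral setting of [8] and in the bilateral setting of [9]. By [8], the range $s<1/2$ cannot be enlarged.

**Corollary 5.3 (three half derivatives).** *Let $L$ and $g$ be independent of time, and let $K=\{z\in V:z\ge g\}$. Suppose that $f\in H^1(0,T;H^{-1}(\Omega))$, $g\le u_0\in H^1_0(\Omega)$ and $F_0:=f(0)-Lu_0\in L^2(\Omega)$. Then a solution $u\in W\cap K$ with $u(0)=u_0$ satisfies*

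$$
\|\partial_t^{1/2}\partial_tu\|_{L^{2,\infty}(Q)}\le C_0\gamma\bigl(4\|F_0\|^2+\alpha^{-1}\|\partial_tf\|_{V^*}^2\bigr)^{1/2}.
$$

*Proof.* Test (2.2) with the function equal to $u_0$ on $(0,t)$ and to $u$ afterwards. With $m_h=\max_{t\le h}\|u(t)-u_0\|$, this gives

$$
m_h^2\le2h\|F_0\|m_h+\frac1{2\alpha}\int_0^h\|f(t)-f(0)\|_{H^{-1}}^2dt=2h\|F_0\|m_h+o(h^2).
$$

Thus $m_h\le2h\|F_0\|+o(h)$. For $T'<T$, apply Corollary 5.1 on $(0,T')$ to $u(\cdot+h)$ and $u$, and divide by $h$. The quotients are bounded in $L^2(0,T';H_0^1(\Omega))$ and converge weakly to $\partial_tu$. Pass to the limit by lower semicontinuity, and let $T'\uparrow T$. ∎

## 6. Sharpness

Throughout this section $L=-\Delta$ and $g=0$. Let $\Psi_0>0$ be the first Dirichlet eigenfunction, with eigenvalue $\kappa_1$, and put $\Psi=\mathrm e^{-\kappa_1t}\Psi_0$. Constants $c_i>0$ may depend on $Q$.

### 6.1. Can weak $L^2$ be improved?

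**Proposition 6.1 (optimal target space).** *Let $T=3$, $u_0=0$ and $f=(\mathbf 1_{\{t<1\}}-\mathbf 1_{\{t>1\}})\Psi$. Let $\mathcal X$ be a rearrangement-invariant Banach function space on $Q$ in the sense of [17]. If $\|\partial_t^{1/2}(u-v)\|_{\mathcal X}\le C_{\mathcal X}\eta$ for all feasible triples, then $L^{2,\infty}(Q)\subset\mathcal X$.*

*Proof.* For $0\le\varepsilon<1$, the solution with forcing $f+\varepsilon\mathbf 1_{\{t<1\}}\Psi$ and its multiplier are

$$
u^\varepsilon=\min\{(1+\varepsilon)t,\ (2+\varepsilon-t)^+\}\,\Psi,\qquad\lambda^\varepsilon=\mathbf 1_{\{t>2+\varepsilon\}}\Psi .
$$

The triple $(u^\varepsilon,-\nabla u^\varepsilon,\lambda^\varepsilon)$ is feasible for the original problem, with $\eta=c_1\varepsilon$.

The difference $u^\varepsilon-u$ is nonnegative, equals $\varepsilon\Psi$ for $1<t<2$, and vanishes for $t>2+\varepsilon$. Hence, for $2+\varepsilon<t<3$,

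$$
\partial_t^{1/2}(u-u^\varepsilon)(t)=\frac1{2\sqrt\pi}\int_0^{2+\varepsilon}\frac{(u^\varepsilon-u)(s)}{(t-s)^{3/2}}\,ds\ \ge\ c_2\,\varepsilon\,\frac{\Psi_0}{\sqrt{t-2}} .
$$

Let $\varepsilon\downarrow0$. The Fatou property gives $F:=\mathbf 1_{\{t>2\}}(t-2)^{-1/2}\Psi_0\in\mathcal X$. For $\ell\ge1$,

$$
|\{F>\ell\}|=\int_\Omega\min\{1,\Psi_0^2/\ell^2\}\,dx\ge c_3\ell^{-2}.
$$

So the decreasing rearrangement of any function in $L^{2,\infty}(Q)$ is bounded by a multiple of that of $1+F\in\mathcal X$. ∎

The proof uses only exact solutions with the same initial value, so Corollary 5.1 is optimal in the same sense. So is Corollary 5.3: for $f=-\Psi$ and $u_0=\Psi_0$, the solution $(1-t)^+\Psi$ has a time derivative that jumps at $t=1$.

### 6.2. Can the order be raised, or space be integrated first?

**Proposition 6.2 (oscillating triples).** *Let $f=-1$ and $u_0=0$, so that $u=0$.*

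*(i) For $s>1/2$ and $1\le p<2$, neither $\sup_hh^{-s}\|e(\cdot+h)-e\|_{L^1((0,T-h)\times\Omega)}$ nor $\operatorname{Var}_p(e)$ is bounded by a multiple of $\eta$ on the set of feasible triples.*

*(ii) There is a sequence of smooth feasible triples with $\eta\to0$ and*

$$
\|\partial_t^{1/2}e(t)\|_{L^2(\Omega)}/\eta\to\infty\qquad\text{locally uniformly in }t\in(0,T].
$$

*In particular, Theorem 4.2 fails in $L^p(0,T;L^2(\Omega))$ for every $p>0$.*

*Proof.* Let $v\in V$ be smooth with $v\ge0$ and $\partial_tv\ge-1$. Then $(v,0,1+\partial_tv)$ is feasible, $R=0$, and

$$
\eta^2=\|\nabla v\|^2+\|v(T)\|^2+2\int_Qv . \tag{6.1}
$$

(i) Fix a nonzero $B\in C_c^\infty(\Omega)$ with $0\le B\le1$, and take $v=\varepsilon B\,(1+\sin(t/\varepsilon))$. Then $\eta=O(\varepsilon^{1/2})$. Taking time steps $h=\pi\varepsilon$ shows that the two quantities are at least of order $\varepsilon^{1-s}$ and $\varepsilon^{1-1/p}$.

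(ii) Fix $n$, and put

$$
y(s)=\pi+2\sum_{k=1}^n\vartheta_k\frac{\sin ks}k,\qquad\vartheta_k=1-\frac k{n+1}.
$$

This is a Fejér mean of the periodic function equal to $2\pi-s$ on $(0,2\pi)$, so $0\le y\le2\pi$. Also $1+y'$ is the Fejér kernel, so $y'\ge-1$.

Let $m=2n+1$ and $s_j=2\pi j/m$. Choose $B_1,\dots,B_m\in C_c^\infty(\Omega)$ with disjoint supports, $0\le B_j\le1$ and $\|B_j\|^2\ge|\Omega|/(2m)$. Set

$$
v=\varepsilon\sum_{j=1}^mB_j(x)\,y(t/\varepsilon+s_j).
$$

By (6.1), $\eta^2\le4\pi|Q|\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$ with $n$ fixed.

The half derivative of $\mathrm e^{iks}$ is

$$
(\pi s)^{-1/2}+ik\int_0^s(\pi r)^{-1/2}\mathrm e^{ik(s-r)}dr=\sqrt{ik}\,\mathrm e^{iks}+o(1)\qquad(s\to\infty).
$$

Hence, locally uniformly in $t>0$,

$$
\varepsilon^{-1/2}\partial_t^{1/2}v=\sum_jB_j\,P(t/\varepsilon+s_j)+o(1),\qquad P(s)=2\sum_{k=1}^n\frac{\vartheta_k}{\sqrt k}\sin\Bigl(ks+\frac\pi4\Bigr).
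$$

The trigonometric polynomial $P^2$ has degree $2n<m$. Its average over the shifts $s_j$ therefore equals its constant term $2\sum_k\vartheta_k^2/k$. Consequently

$$
\frac{\|\partial_t^{1/2}e(t)\|^2}{\eta^2}\ge\frac1{4\pi T}\sum_{k=1}^n\frac{\vartheta_k^2}k-o(1).
$$

The sum diverges as $n\to\infty$, and a diagonal sequence proves the claim. ∎

### 6.3. Is convexity of the constraint enough?

It is not. Consider $\mathbb R^2$-valued functions with the constraint $z\cdot\mathbf n(t)\ge0$, where $\mathbf n(t)=(\cos kt,\sin kt)$, and take $f=-k\Psi\mathbf n$. Both $0$ and $\Psi\,(-\sin kt,\cos kt)$ solve the variational inequality. Their initial values do not depend on $k$. Their difference is unbounded in $H^s(0,T;L^2)$ as $k\to\infty$, for every $s>0$. The scalar order structure used in Lemma 3.2 is therefore essential.

## 7. Conclusions

The energy certificate controls exactly half a time derivative of the error. Compared with the heat equation, the obstacle costs the passage from $L^2(Q)$ to weak $L^2(Q)$, and this loss is unavoidable. The reason that no more is lost is that the contact term in the energy inequality bounds the multiplier error on all test functions dominated by the state error.

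**Limitations.** The constants in Section 3 are explicit but not optimized. We have not computed $C_0$, so only the bounds of that section can be evaluated numerically as they stand. Sharpness refers to the class of all feasible triples, not to a fixed network architecture.

**Outlook.** Gradient constraints, as in elasto-plastic torsion, lack the order property used in Section 5. We do not know whether their certificates control any time regularity of the error.

## References

[1] D. Damircheli, Certified neural approximations for parabolic obstacle problems, arXiv:2610.24202 (2026).

[2] J. J. Carvajal, D. Damircheli, T. Führer, F. Fuica, M. Karkulik, A space-time finite element method for parabolic obstacle problems, arXiv:2503.07808 (2025).

[3] D. E. Apushkinskaya, S. I. Repin, Functional a posteriori error estimates for parabolic obstacle problems, arXiv:2109.14519 (2021).

[4] R. H. Nochetto, G. Savaré, C. Verdi, Error control of nonlinear evolution equations, C. R. Acad. Sci. Paris Sér. I 326 (1998) 1437–1442.

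[5] K.-S. Moon, R. H. Nochetto, T. von Petersdorff, C.-S. Zhang, A posteriori error analysis for parabolic variational inequalities, ESAIM Math. Model. Numer. Anal. 41 (2007) 485–511.

[6] S. Repin, J. Valdman, Error identities for variational problems with obstacles, arXiv:1702.08689 (2017).

[7] H. Antil, A. Kaltenbach, K. L. A. Kirk, Duality-based a posteriori error identities for subgradient flows based on the Brézis–Ekeland–Nayroles principle, arXiv:2608.17845 (2026).

[8] C. Christof, Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities, SIAM J. Control Optim. 57 (2019) 192–218.

[9] S. Blomeyer, C. Christof, Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979 (2026).

[10] G. Savaré, Weak solutions and maximal regularity for abstract evolution inequalities, Adv. Math. Sci. Appl. 6 (1996) 377–418.

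[11] L. Boccardo, T. Gallouët, Non-linear elliptic and parabolic equations involving measure data, J. Funct. Anal. 87 (1989) 149–169.

[12] M. Ledoux, On improved Sobolev embedding theorems, Math. Res. Lett. 10 (2003) 659–669.

[13] J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981, Chapter VI.

[14] C. Fefferman, E. M. Stein, $H^p$ spaces of several variables, Acta Math. 129 (1972) 137–193.

[15] P. Mironescu, Superposition with subunitary powers in Sobolev spaces, C. R. Math. 353 (2015) 483–487.

[16] L. Grafakos, Modern Fourier Analysis, 3rd ed., Springer, 2014.

[17] C. Bennett, R. Sharpley, Interpolation of Operators, Academic Press, 1988.
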